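# The Sample Cost of Greedy Oriented Progression: A Cube-Root Law and Its Sharp Constant in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy Oriented Progression (GOP), due to Li, Chen and Wu (2026), follows the negative minibatch gradient to the boundary of a convex region $\Gamma\subset\mathbb R^d$ and averages the boundary points it finds. We determine its best possible accuracy in terms of the number $N_n$ of samples used in $n$ iterations.

Consider the objective $\frac12|\theta-\theta^*|^2$ with $\mathcal N(0,\sigma^2I)$ gradient noise. Let $\Gamma$ be a symmetric convex body in John's position, let $b$ be its Newtonian gravitational field, and let $\theta^*\in t\Gamma$ for a fixed $t<1$, with $b(\theta^*)\ne0$. For large $d$, we prove that
$$\inf_{\text{batch schedules}}\ \limsup_{n\to\infty}\ N_n\,\mathbb E|\theta_n-\theta^*|^3=\Big(1+O\big(1/\sqrt{\log d}\big)\Big)\,\frac{\sqrt3}{4}\,\sigma^2 d\,|b(\theta^*)| ,$$
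where the infimum is over deterministic schedules. The factor $d|b(\theta^*)|$ equals $|\theta^*|$ on a ball, and $d^{2t-t^2+o(1)}$ at the point $te_1$ of the cube.

The exponent is also a barrier in every dimension and on every convex body, for smooth problems with atomless finite-variance noise and almost every position of the minimizer. No nondecreasing batch schedule gives mean squared error $o(N_n^{-2/3})$, and with a fixed batch size GOP converges to the minimizer with probability zero.

## 1. Introduction

Many stochastic optimizers discard the length of the gradient and obtain a step length from another source. In GOP (Li et al., 2026) that source is the feasible region: iteration $n$ covers the fraction $1/(n+1)$ of the distance to the boundary along the descent ray. Li et al. prove local convergence, with mean squared error $O(1/n)$ at a fixed batch size, under an alignment condition on the expected update. This resembles the optimal rate of stochastic gradient descent (SGD). We ask what rate GOP can attain with noisy gradients if the batch sizes are chosen as well as possible.

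Two effects compete.

**Pull.** At the minimizer the direction is pure noise, but the step is longer when the boundary is farther away. The expected step is therefore nonzero, even for symmetric noise. For isotropic Gaussian noise it is exactly the gravitational attraction of the solid body $\Gamma$. Large batches are needed to resist it.

**Jitter.** The step length is of order $1/n$ however small the gradient is. Many iterations are needed to reduce it.

Heuristically, accuracy $\epsilon$ requires batches of size $\epsilon^{-2}$ and $\epsilon^{-1}$ iterations, hence $\epsilon^{-3}$ samples, where SGD needs $\epsilon^{-2}$. A schedule could try to evade this count by mixing cheap steps with occasional very accurate ones. We show, in a Gaussian quadratic model, that such mixing improves neither the exponent nor, in high dimension, the leading constant.

### 1.1. Contributions

- **Sharp constant.** For an isotropic quadratic with isotropic Gaussian noise, on any high-dimensional symmetric body in John's position, we identify the optimal asymptotic error over all deterministic batch schedules (Theorem 3.6). The minimizer must lie in $t\Gamma$, at a point where the field is nonzero. Quadratically growing batches attain the optimum.
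- **Adaptive schedules.** In the same model, the underlying inequality holds with its sharp constant when batch sizes and small averaging weights are chosen adaptively, even with knowledge of $\theta^*$ (Theorem 3.7).
- **No domain removes the pull.** The pull has divergence $-1$ for every convex body and every law of the direction (Lemma 3.1). This gives the $N^{-2/3}$ barrier for nondecreasing schedules, for smooth problems with atomless finite-variance noise and almost every minimizer (Theorem 3.8).
- **Dependence on the domain.** On one and the same problem, a cube can cost polynomially more samples in $d$ than either its inscribed or its circumscribed ball (Section 4).

### 1.2. Related Literature

**Bias from data-dependent steps.** Correlation between the step length and the sampled gradient is a known cause of inconsistency. Examples include normalized SGD with small batches (Hazan et al., 2015), stochastic Polyak steps (Orvieto et al., 2022), and Adam with asymmetric data (Dereich et al., 2025). Hübler et al. (2024) give worst-case sample lower bounds for minibatch normalized SGD. In GOP the bias comes from the domain, and our bounds hold instance by instance.

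**Averaging boundary points.** GOP descends from the Frank–Wolfe method and the algorithm of Chen et al. (2026). Hazan and Luo (2016) pair weights of order $1/n$ with batches of order $n^2$ in stochastic Frank–Wolfe, and Mokhtari et al. (2020) replace growing batches by gradient averaging. Our upper bound uses the same quadratic growth. It also uses the rescaled error familiar from herding (Chen et al., 2010) and an exponential drift argument in the style of Hajek (1982).

**Schedules and geometry.** Recent studies of batch size include Islamov et al. (2026) for conditional gradient methods and Wang et al. (2026) under a scaling-law model. Kornowski and Shamir (2026) find the optimal anytime last-iterate rate of SGD on Lipschitz convex problems, and our criterion is likewise an anytime one. Maximizers of the Newtonian potential of a body have been studied as generalized centers (O'Hara, 2012). We know of no earlier sample lower bound for GOP.

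## 2. Preliminaries

### 2.1. Problem Setting

The goal is to minimize $G(\theta)=\mathbb E\,g(\theta,X)$ over a compact convex set $\Gamma\subset\mathbb R^d$ with nonempty interior. The minimizer $\theta^*$ is an interior point. We observe $\nabla g(\theta,X_i)$ for i.i.d. samples $X_i$, each used once. Let $D$ be the diameter of $\Gamma$ and $\ell=\operatorname{dist}(\theta^*,\partial\Gamma)$.

### 2.2. Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_{L^j}$ for moment norms, and $\|w\|_K=\inf\{s>0:w\in sK\}$. For a unit vector $u$, let
$$\rho(\theta,u)=\max\{s\ge0:\theta+su\in\Gamma\}=1/\|u\|_{\Gamma-\theta}.$$
The vector $\xi$ is standard Gaussian in $\mathbb R^d$, and $\mathcal F_n$ is the history through iteration $n$. We put $x_n=\theta_n-\theta^*$.

## 3. Theory and Algorithms

### 3.1. GOP with a Batch Schedule

**Algorithm 1.** Start from an interior point $\theta_0$. For $n=1,2,\dots$:

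1. Draw $B_n\ge1$ fresh samples. Let $u_n$ be the unit vector opposite to their mean gradient at $\theta_{n-1}$, or a fixed unit vector if that mean is zero.
2. Set $Y_n=\rho(\theta_{n-1},u_n)u_n$, so that $Z_n=\theta_{n-1}+Y_n\in\partial\Gamma$.
3. Update $\theta_n=\theta_{n-1}+\gamma_nY_n$.

The sample count is $N_n=B_1+\dots+B_n$. Unless stated otherwise, the $B_n$ are deterministic and $\gamma_n=1/(n+m)$ with $m\ge1$. Constant $B_n$ and $m=1$ give Algorithm 1 of Li et al., and general $m$ is their starting index.

If $|x_{n-1}|\le\ell/2$, then $|Y_n|\ge\ell/2$. Hence, in all cases,
$$|x_{n-1}|+|x_n|\ge\gamma_n\ell/2. \tag{1}$$

### 3.2. Analysis of the Expected Update

For a probability measure $\mu$ on the unit sphere, define the *pull*
$$b_\mu(\theta)=\int\rho(\theta,u)\,u\,\mu(du).$$
When $\mu$ is uniform we write $b$. Polar coordinates give
$$b(\theta)=\frac1{|S^{d-1}|}\int_\Gamma\frac{y-\theta}{|y-\theta|^d}\,dy ,$$
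which is the Newtonian field of $\Gamma$. Gauss's law for this field extends to every $\mu$.

**Lemma 3.1.** *For every $\Gamma$ and $\mu$, the field $b_\mu$ is locally Lipschitz in the interior of $\Gamma$, and $\operatorname{div}b_\mu=-1$ almost everywhere. Its zero set has Lebesgue measure zero.*

We use two sets of assumptions. The first is general and requires no convexity of $G$.

**Assumption 3.2 (Smooth noisy problem).** The vector $\nabla g(\theta^*,X)$ has mean zero, finite variance and no atoms. For some $L$ and all $\theta\in\Gamma$,
$$\mathbb E|\nabla g(\theta,X)-\nabla g(\theta^*,X)|^2\le L^2|\theta-\theta^*|^2 .$$

**Assumption 3.3 (Gaussian model).** We have $\nabla g(\theta,X)=\theta-\theta^*+X$ with $X\sim\mathcal N(0,\sigma^2I)$ and $\sigma>0$. The body satisfies $\Gamma=-\Gamma$ and is in John's position: its inscribed ellipsoid of largest volume is the unit ball. Moreover, $\theta^*\in t\Gamma$ for a fixed $t\in(0,1)$, and $b_*:=b(\theta^*)\ne0$.

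Every $\ell_p$ ball is in John's position after dilation, and dilating $\Gamma$, $\theta$ and $\sigma$ together changes nothing. By Lemma 3.1, the last condition excludes only a null set.

Under Assumption 3.3 we put
$$\delta=(\log d)^{-1/2}$$
and assume $d\ge d_0(t)$. The positive constants $c,C$ then depend **only on $t$**.

In this model, a step from $\theta$ with batch size $B$ has the law of
$$Y=\eta\,(v+\xi),\qquad \eta=\frac1{\|v+\xi\|_{\Gamma-\theta}},\qquad v=-\frac{\sqrt B}{\sigma}(\theta-\theta^*). \tag{2}$$
For fixed $\theta$ and arbitrary $v$, write $\bar\eta(v)=\mathbb E\eta$ and $\omega_\theta=\bar\eta(0)$. Set $\omega=\omega_{\theta^*}$.

**Lemma 3.4.** *Under Assumption 3.3, for all $\theta\in\frac{1+t}2\Gamma$, all $v\in\mathbb R^d$ and all unit vectors $w$:*

1. *$cd^{-1/2}\le\omega_\theta\le C\delta$, $\ |b(\theta)|\le C\delta\omega_\theta$, and $\|\eta-\bar\eta(v)\|_{L^4}\le C\delta\bar\eta(v)$.*
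2. *$c\,\omega_\theta/(1+|v|)\le\bar\eta(v)\le C\omega_\theta$, and $|\bar\eta(v)-\omega_\theta|\le C\delta(1+|v|)\omega_\theta$.*
3. *$|\mathbb EY-b(\theta)-\bar\eta(v)v|\le C\delta\,\bar\eta(v)|v|$.*
4. *$\big\||Y|-\bar\eta(v)\sqrt d\big\|_{L^2}\le C\bar\eta(v)(\delta\sqrt d+|v|)$, and $\|\langle w,Y\rangle\|_{L^2}\le C\bar\eta(v)(1+|v|)$.*

The error in part 3 is proportional to $|v|$. This matters because $|b(\theta)|$ can be far smaller than $\delta\omega_\theta$.

The lower bound rests on one potential function. Let $e=b_*/|b_*|$, let $x^\perp$ be the projection of $x$ onto $e^\perp$, and define
$$F(x)=\langle e,x\rangle+\frac{|x^\perp|}{\sqrt2},\qquad W_n=\frac{11}{12}|x_{n-1}|^3+\frac1{12}|x_n|^3,\qquad \Lambda=\frac4{3\sqrt3}.$$
The pull increases the first term of $F$, and the jitter increases the second. The next result bounds how much a batch can push back.

**Proposition 3.5.** *Under Assumption 3.3 there is $\gamma_0>0$, depending on the problem, with the following property. For any $\mathcal F_{n-1}$-measurable $B_n\ge1$ and $\gamma_n\in(0,\gamma_0]$,*
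$$\mathbb E[F(x_n)-F(x_{n-1})\mid\mathcal F_{n-1}]\ \ge\ (1-C\delta)|b_*|\gamma_n-(\Lambda+C\delta)\frac{B_n}{\sigma^2d}\,\mathbb E[W_n\mid\mathcal F_{n-1}].$$

### 3.3. Theoretical Results on Sample Cost

Define
$$K_*=\frac{\sqrt3}4\,\sigma^2d\,|b_*|.$$

**Theorem 3.6.** *Let Assumption 3.3 hold with $d\ge d_0(t)$. Fix any $m\ge1$ and any interior $\theta_0$.*

*(a) Every deterministic batch schedule satisfies*
$$\limsup_{n\to\infty}N_n\,\mathbb E|\theta_n-\theta^*|^3\ge(1-C\delta)K_*.$$

*(b) The schedule $B_n=\lceil\sigma^2a^2(n+m-1)^2\rceil$, with $a=4|b_*|^2/(d\omega^3)$, satisfies*
$$\limsup_{n\to\infty}N_n\,\mathbb E|\theta_n-\theta^*|^3\le(1+C\delta)K_*.$$

For comparison, unconstrained SGD with step $1/n$ has mean squared error $\sigma^2d/N$ on this problem. The schedule in (b) depends on $\theta^*$ through the scalar $a$, and the schedules in (a) may depend on $\theta^*$ arbitrarily.

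Neither feedback nor different weights reduce the cost per unit of total weight.

**Theorem 3.7.** *Let Assumption 3.3 hold with $d\ge d_0(t)$. For all $\mathcal F_{k-1}$-measurable $B_k\ge1$ and $\gamma_k\in(0,\gamma_0]$, and every $n$,*
$$\mathbb E\sum_{k\le n}B_kW_k\ \ge\ (3-C\delta)K_*\,\mathbb E\sum_{k\le n}\gamma_k-3\sigma^2dD.$$
*The schedule of Theorem 3.6(b) has $B_k\mathbb EW_k\le(3+C\delta)K_*\gamma_k$ for all large $k$.*

The exponent does not depend on high dimension, symmetry or Gaussian noise.

**Theorem 3.8.** *Fix $d\ge1$, a convex body $\Gamma$, and a centered atomless law with finite variance. There is a Lebesgue-null set $E\subset\Gamma$ with the following property. Suppose Assumption 3.2 holds, $\nabla g(\theta^*,X)$ has the given law, and $\theta^*\notin E$. Then there is $c_0>0$ such that, for every $m\ge1$, every interior $\theta_0$ and every nondecreasing deterministic batch schedule,*
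$$\limsup_{n\to\infty}N_n^{2/3}\,\mathbb E|\theta_n-\theta^*|^2\ge c_0 .$$
*If the schedule is also bounded, then $P(\theta_n\to\theta^*)=0$.*

By Theorem 3.6(b), the exponent $2/3$ cannot be improved in general.

*Remark 3.9.* There is no conflict with Theorems 3.9 and 3.10 of Li et al. Let $h_B(\theta)$ be the expected step $Y$ from $\theta$ at batch size $B$. Their Assumption 3.8 asks that $\langle\theta^*-\theta,h_B(\theta)\rangle\ge c'|\theta-\theta^*|$ near $\theta^*$, with $c'>0$. Under our Assumption 3.2, $h_B$ is continuous at $\theta^*$ by (13) below. Approaching $\theta^*$ from two opposite directions then shows that their condition fails, for every $B$. Their Lemma 3.7 verifies it only where $|\nabla G|$ is bounded away from zero.

## 4. Case Study: Balls and Cubes

### 4.1. Euclidean Balls

On a ball of any radius centered at the origin, $\rho(\theta,u)-\rho(\theta,-u)=-2\langle\theta,u\rangle$. Averaging over $u$ gives $b(\theta)=-\theta/d$, so
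$$K_*=\frac{\sqrt3}4\,\sigma^2|\theta^*|.$$
This depends on neither the radius nor the dimension. The limit $n\to\infty$ is taken first, so the dimension still affects when the asymptotic regime begins.

### 4.2. Cubes

Li et al. recommend a cube for unconstrained problems. Take $\Gamma=[-1,1]^d$ and $\theta^*=te_1$, where $e_1$ is the first coordinate vector. Let $\Xi=\max_{j\ge2}|\xi_j|$.

By symmetry, $b_*$ is parallel to $e_1$. At $v=0$, the first coordinate of $Y$ is $\min(1-t,|\xi_1|/\Xi)$ if $\xi_1>0$, and $-\min(1+t,|\xi_1|/\Xi)$ otherwise. Therefore
$$|b_*|=\frac12\int_{1-t}^{1+t}P(|\xi_1|>s\,\Xi)\,ds .$$
We have $P(\Xi\le\sqrt{2\log d})\ge1/2$ for large $d$. For fixed $\zeta>0$, the probability $P(\Xi\le(1-\zeta)\sqrt{2\log d})$ decays faster than every power of $d$. Hence the integrand is $d^{-s^2+o(1)}$ for each fixed $s>0$. Since it decreases in $s$, we obtain $|b_*|=d^{-(1-t)^2+o(1)}$, and
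$$K_*=\sigma^2d^{\,2t-t^2+o(1)}.$$

For $\theta^*=e_1/2$, the optimal constant on the cube is thus $d^{3/4+o(1)}$ times that on its inscribed or circumscribed ball.

At the center of a symmetric body, $b$ vanishes and Theorem 3.6 does not apply. The Rastrigin minimization experiment of Li et al. has its minimizer at exactly this point.

## 5. Conclusion and Discussion

### 5.1. Summary

For smooth problems with atomless finite-variance noise, almost every minimizer and nondecreasing batch schedules, GOP cannot improve on mean squared error $N^{-2/3}$. In the high-dimensional Gaussian model this rate is attained, and the optimal third-moment constant is asymptotically $\frac{\sqrt3}4\sigma^2d|b(\theta^*)|$.

### 5.2. Future Work

The sharp constant is proved for isotropic quadratics and for the third moment. Anisotropic objectives and the sharp second-moment constant remain open. Our bounds concern accuracy along an entire run, so they do not rule out a better single iterate at a horizon known in advance. We have not treated Adam-GOP or averaging of the iterates.

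## References

Artstein-Avidan, S., Giannopoulos, A., and Milman, V. D. *Asymptotic Geometric Analysis, Part I*. AMS, 2015.

Chen, X., Chen, Z., Gao, W. Y., Yan, X., and Zhang, G. Optimization via the strategic law of large numbers. *PNAS*, 123(4), 2026.

Chen, Y., Welling, M., and Smola, A. Super-samples from kernel herding. *UAI*, 2010.

Dereich, S., Do, T., Jentzen, A., and von Wurstemberger, P. Adam symmetry theorem: characterization of the convergence of the stochastic Adam optimizer. arXiv:2511.06675, 2025.

Hajek, B. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Advances in Applied Probability*, 14, 1982.

Hazan, E., Levy, K. Y., and Shalev-Shwartz, S. Beyond convexity: stochastic quasi-convex optimization. *NeurIPS*, 2015.

Hazan, E. and Luo, H. Variance-reduced and projection-free stochastic optimization. *ICML*, 2016.

Hübler, F., Fatkhullin, I., and He, N. From gradient clipping to normalization for heavy tailed SGD. arXiv:2410.13849, 2024.

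Islamov, R., Machacek, R., Lucchi, A., Silveti-Falls, A., Gorbunov, E., and Cevher, V. On the role of batch size in stochastic conditional gradient methods. arXiv:2603.21191, 2026.

Kornowski, G. and Shamir, O. Gradient descent's last iterate is often (slightly) suboptimal. arXiv:2604.13870, 2026.

Li, X., Chen, X., and Wu, W. B. Optimization via Greedy Oriented Progression. Preprint, 2026.

Mokhtari, A., Hassani, H., and Karbasi, A. Stochastic conditional gradient methods: from convex minimization to submodular maximization. *JMLR*, 21, 2020.

O'Hara, J. Renormalization of potentials and generalized centers. *Advances in Applied Mathematics*, 48, 2012.

Orvieto, A., Lacoste-Julien, S., and Loizou, N. Dynamics of SGD with stochastic Polyak stepsizes: truly adaptive variants and convergence to exact solution. *NeurIPS*, 2022.

Wang, J., Li, B., Zhou, Z., et al. Fast catch-up, late switching: optimal batch size scheduling via functional scaling laws. arXiv:2602.14208, 2026.

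## A. Theory and Proofs

### A.1. Proof of Lemma 3.1

For fixed $u$, the function $\rho(\cdot,u)$ is concave with values in $[0,D]$. It is therefore Lipschitz on compact subsets of the interior, uniformly in $u$.

Since $\rho(\theta+su,u)=\rho(\theta,u)-s$, the field $\rho(\cdot,u)u$ has distributional divergence $-1$. Integrating over $u$ gives the same for $b_\mu$. By Rademacher's theorem, the identity also holds pointwise almost everywhere.

A Lipschitz map has zero derivative at every density point of its zero set at which it is differentiable. The zero set of $b_\mu$ must therefore be null. ∎

### A.2. Proof of Lemma 3.4

We use the following standard facts (see Artstein-Avidan et al., 2015).

- *John's theorem:* $|w|/\sqrt d\le\|w\|_\Gamma\le|w|$. In particular, $D\le2\sqrt d$.
- *Dvoretzky–Rogers lemma:* there are unit vectors $w_1,\dots,w_d$ with $|\langle w_i,\cdot\rangle|\le\|\cdot\|_\Gamma$, such that $w_i$ has distance at least $\sqrt{(d-i+1)/d}$ from the span of its predecessors.
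- *Gaussian concentration:* a $C$-Lipschitz function of $\xi$ deviates from its mean by more than $s$ with probability at most $2\exp(-cs^2)$.

Let $M=\mathbb E\|\xi\|_\Gamma$. Sudakov's inequality, applied to the $w_i$ with $i\le d/2$, gives $c/\delta\le M\le\sqrt d$.

For $i\le17$, the conditional standard deviation of $\langle w_i,\xi\rangle$ given its predecessors is at least $1/2$. Hence $P(\|v+\xi\|_\Gamma\le s)\le(Cs)^{17}$, and so $\mathbb E\|v+\xi\|_\Gamma^{-16}\le C$ for every $v$.

Put $Q=\|v+\xi\|_{\Gamma-\theta}=1/\eta$ and $M_v=\mathbb EQ$. Since $\frac{1-t}2\Gamma\subset\Gamma-\theta\subset2\Gamma$, the variable $Q$ is $C$-Lipschitz in $v+\xi$, and $\mathbb EQ^{-16}\le C$. By convexity and symmetry, $\mathbb E\|v+\xi\|_\Gamma\ge M$. Thus
$$M_v\ge M/2,\qquad M_0\le CM,\qquad |M_v-M_0|\le C|v|. \tag{3}$$
Concentration and the Cauchy–Schwarz inequality give
$$\mathbb EQ^{-8}\le(2/M_v)^8+C\,P(Q<M_v/2)^{1/2}\le CM_v^{-8}.$$
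Consequently,
$$\|\eta-1/M_v\|_{L^4}\le\frac{\|Q-M_v\|_{L^8}\,\|1/Q\|_{L^8}}{M_v}\le\frac C{M_v^2}\le\frac{C\delta}{M_v}.$$
Together with (3), this proves part 2 and the first and third claims of part 1.

Next, $\mathbb EY=\bar\eta(v)v+\chi(v)$, where $\chi(v)=\mathbb E[(\eta-\bar\eta(v))\xi]$ and $\chi(0)=b(\theta)$. Testing against unit vectors gives $|\chi(v)|\le C\delta\bar\eta(v)$, which completes part 1.

For $|v|\ge1$, part 3 follows from this bound on $\chi$ and from $\omega_\theta\le C|v|\bar\eta(v)$. For $|v|\le1$, differentiating the Gaussian density gives
$$\chi=\nabla\bar\eta,\qquad \nabla^2\bar\eta(v)=\mathbb E[(\eta-\bar\eta(v))(\xi\xi^\top-I)].$$
This symmetric matrix has operator norm at most $\sqrt2\,\|\eta-\bar\eta(v)\|_{L^2}\le C\delta\omega_\theta$. Integrating from $0$ to $v$ and using part 2 proves part 3.

Part 4 follows from Hölder's inequality, part 1, and $\big\||v+\xi|-\sqrt d\big\|_{L^4}\le|v|+C$. ∎

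### A.3. Proof of Proposition 3.5

Write $\alpha=1/\sqrt2$. The function $F$ is $\sqrt{3/2}$-Lipschitz and $F(0)=0$. We first treat an idealized step whose noise is orthogonal to both $e$ and $x$.

**Lemma A.1.** *Let $e,f,f'$ be orthonormal, and let $x=ye+zf$ with $z\ge0$. For $s,\nu>0$, put*
$$\hat x=(1-s)x+s\nu f',\qquad \hat J=\sqrt{(1-s)^2z^2+s^2\nu^2}-(1-s)z,\qquad \hat W=\tfrac{11}{12}|x|^3+\tfrac1{12}|\hat x|^3 .$$
*Then, for $0\le\kappa\le1/4$,*
$$s\big(F(x)+\kappa|x|\big)\le(1-\kappa)\alpha\hat J+(\Lambda+48\kappa)\hat W/\nu^2. \tag{4}$$

*Proof.* We first prove the case $\kappa=0$, namely
$$\nu^2\big(sF(x)-\alpha\hat J\big)\le\Lambda\hat W. \tag{5}$$
We may assume that $F:=F(x)>0$ and, by homogeneity, that $|x|=1$. Then $F\le\sqrt{3/2}$.

*Case $s\le1$.* Write $\hat J=s\tau$. The identity $s^2\nu^2=\hat J(\hat J+2(1-s)z)$ shows that the left side of (5) equals
$$(1-s)\cdot2z\tau(F-\alpha\tau)+s\cdot\tau^2(F-\alpha\tau).$$
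Apply the arithmetic–geometric mean inequality to $z,\ F/\sqrt2,\ F/\sqrt2$, whose sum is $\sqrt2y+2z\le\sqrt6$. This gives
$$2z\tau(F-\alpha\tau)\le\frac{zF^2}{2\alpha}\le\sqrt2\Big(\frac{\sqrt6}3\Big)^3=\Lambda .$$
Also, $\tau^2(F-\alpha\tau)\le8F^3/27\le\Lambda/\sqrt2\le3\Lambda/4$. The left side of (5) is thus at most $\Lambda(1-s/4)$. On the other hand, $|\hat x|^3\ge(1-s)^3\ge1-3s$, so $\hat W\ge1-s/4$.

*Case $s\ge1$.* Put $w=s\nu$. Both $\hat J$ and $|\hat x|$ are at least $w$. The left side of (5) is at most
$$w\,\nu(F-\alpha\nu)\le\frac{wF^2}{4\alpha}\le\frac{3\sqrt2}8\,w\le\frac34\Lambda w .$$
Since $11+w^3\ge9w$, we have $\hat W\ge3w/4$. This proves (5).

For general $\kappa$, observe that $\hat J\ge s^2\nu^2/(2|\hat x|)$ and $|x|^2|\hat x|\le4\hat W$. Young's inequality yields
$$s|x|\le\frac{s^2\nu^2}{8|\hat x|}+\frac{2|x|^2|\hat x|}{\nu^2}\le\frac{\hat J}4+\frac{8\hat W}{\nu^2}. \tag{6}$$
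Add $(1-4\kappa)/\nu^2$ times (5) to $6\kappa$ times (6). Using $F(x)\le\frac54|x|$ and $3/2\le3\alpha$, we obtain (4). ∎

The functions $b(\theta)$ and $\omega_\theta$ are continuous in $\theta$. Choose $r_0\in(0,\delta|b_*|]$ so that $|\theta-\theta^*|\le r_0$ implies
$$\theta\in\tfrac{1+t}2\Gamma,\qquad |b(\theta)-b_*|\le\delta|b_*|,\qquad |\omega_\theta-\omega|\le\delta\omega. \tag{7}$$
Condition on $\mathcal F_{n-1}$. Write $x=x_{n-1}$ and $x'=x_n$, and drop the other time indices.

If $|x|>r_0$, then $BW\ge\frac{11}{12}r_0^3$, while $F(x')-F(x)\ge-2D\gamma$. The proposition holds in this case once $\gamma_0$ is small enough.

Suppose now that $|x|\le r_0$. Write $x=ye+zf$ with $z\ge0$ and $f$ a unit vector orthogonal to $e$. Decompose $\xi=\xi_1e+\xi_2f+\xi'$ orthogonally. By (2),
$$x'=(1-s)x+\frac{s\sigma}{\sqrt B}\,\xi,\qquad s=\frac{\gamma\eta\sqrt B}\sigma .$$
Put $J=|x'^\perp|-\langle f,x'\rangle\ge0$. Then
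$$F(x')-F(x)=\langle e+\alpha f,\,x'-x\rangle+\alpha J .$$
With $\bar s=\mathbb Es$, Lemma 3.4(3) and (7) give
$$\mathbb EF(x')-F(x)\ge(1-C\delta)\gamma|b_*|-\bar s\big(F(x)+C\delta|x|\big)+\alpha\,\mathbb EJ. \tag{8}$$

Let $\mathcal G$ be the event that $|\xi'|^2\ge(1-\delta)d$ and $|\xi_1|+|\xi_2|\le\delta|\xi'|$. Chebyshev's inequality gives $P(\mathcal G^c)\le C/(\delta^2d)\le\delta^2$. Lemma 3.4(1) then gives $\mathbb E[s;\mathcal G^c]\le2\delta\bar s$. Hence, for some $\kappa\in[\delta,C\delta]$,
$$\bar s\big(F(x)+C\delta|x|\big)\le\mathbb E\big[s(F(x)+\kappa|x|);\mathcal G\big]. \tag{9}$$

On $\mathcal G$, apply Lemma A.1 with $f'=\xi'/|\xi'|$ and $\nu=\sigma|\xi'|/\sqrt B$. Three comparisons hold there.

- We have $\nu^2\ge(1-\delta)\sigma^2d/B$.
- We have $|x'-\hat x|\le\delta s\nu\le\delta|\hat x|$, so $\hat W\le(1+C\delta)W$.
- The logarithm of $A\mapsto\sqrt{A^2+s^2\nu^2}-A$ is $1/(s\nu)$-Lipschitz. The quantities $J$ and $\hat J$ are values of this function at points at most $\delta s\nu$ apart. Hence $J\ge(1-\delta)\hat J$.

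Inequality (4) therefore gives, on $\mathcal G$,
$$s(F(x)+\kappa|x|)\le\alpha J+(\Lambda+C\delta)\frac{BW}{\sigma^2d}.$$
The right side is nonnegative everywhere. Substituting into (9), and then into (8), completes the proof. ∎

### A.4. Proof of Theorem 3.6(a)

**Lemma A.2.** *Suppose $N_n=O(n^3)$. Let $(\phi_n)$ be a bounded sequence with $\phi_n-\phi_{n-1}=O(1/n)$. If $A,\beta>0$ and*
$$\phi_n-\phi_{n-1}\ge\frac\beta{n+m}-A\,\frac{B_n}{N_{n-1}}$$
*for all large $n$, then $A\ge\beta/3$.*

*Proof.* Fix $\zeta>0$, and call $n$ exceptional if $B_n>\zeta N_{n-1}$. At the $j$-th exceptional index, $N_n\ge(1+\zeta)^{j-1}$. These indices therefore grow at least geometrically, and the sum of their reciprocals is finite.

At every other index, $B_n/N_{n-1}\le(1+\zeta)\log(N_n/N_{n-1})$. Sum the hypothesis over these indices, and use $\phi_n-\phi_{n-1}=O(1/n)$ at the exceptional ones. This gives
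$$\beta\log n\le(1+\zeta)A\log N_n+O(1)\le3(1+\zeta)A\log n+O(1).$$
Let $n\to\infty$ and then $\zeta\to0$. ∎

Suppose that $N_n\mathbb E|x_n|^3\le A'$ for all large $n$. By (1), $(\gamma_n\ell/2)^3\le8A'/N_{n-1}$, so $N_n=O(n^3)$. Also, $\mathbb EW_n\le A'/N_{n-1}$.

Proposition 3.5 now lets us apply Lemma A.2 to $\phi_n=\mathbb EF(x_n)$. We obtain
$$\frac{(\Lambda+C\delta)A'}{\sigma^2d}\ge\frac{(1-C\delta)|b_*|}3 .$$
Since $1/(3\Lambda)=\sqrt3/4$, this gives $A'\ge(1-C\delta)K_*$. ∎

### A.5. Proof of Theorem 3.6(b)

Set $p=a\omega=4|b_*|^2/(d\omega^2)$ and $R=\sqrt3|b_*|/p$. Lemma 3.4(1) and $D\le2\sqrt d$ give
$$pR^2=\tfrac34d\omega^2,\qquad aR\le C\delta,\qquad D\le C\delta R,\qquad pR\le C\delta^2,\qquad p\le C\delta^2/d. \tag{10}$$

Let $S_n=(n+m)x_n$. Then $S_n=S_{n-1}+T_n$, where $T_n=x_{n-1}+Y_n=Z_n-\theta^*$ and $|T_n|\le D$. In (2) we have $v_n=-a_nS_{n-1}$, with $a_n\to a$.

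Throughout, $n$ is large, $S=S_{n-1}$, $v=v_n$, and $\mathbb E'$ denotes expectation given $\mathcal F_{n-1}$. Put $q=\bar\eta(v)a_n$, so that $q|S|=\bar\eta(v)|v|$.

On the event $\{|x_{n-1}|\le r_0\}$, Lemma 3.4 and (7) give
$$|\mathbb E'T_n-b_*+qS|\le C\delta(|b_*|+q|S|),\qquad \mathbb E'|T_n|^2\le C(d\omega^2+q^2|S|^2). \tag{11}$$
On the same event,
$$c\,p\min(|S|,R/\delta)\le q|S|\le C\min(p|S|,\delta R). \tag{12}$$
The bound by $\delta R$ follows from Lemma 3.4(3), because $|\mathbb E'Y_n|$ and $|b(\theta_{n-1})|$ are at most $D$. The other bounds in (12) follow from Lemma 3.4(2) and (10).

**Step 1: exponential moments.** Let $H(S)=\sqrt{R^2+|S|^2}$ and $V=\exp(H/R)$. Then $\nabla^2V\preceq2VR^{-2}I$. Since $|T_n|\le R$, Taylor's formula gives
$$\frac{V(S_n)}{V(S)}\le1+\frac{\langle S,T_n\rangle}{RH(S)}+\frac{3|T_n|^2}{R^2}.$$
If $|x_{n-1}|\le r_0$, then (10)–(12) imply
$$\frac{\mathbb E'V(S_n)}{V(S)}\le1+Cp-\frac{q|S|}R\Big(\frac{|S|}{H(S)}-C\delta\Big).$$
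By (12), the right side is at most $1-p$ when $|S|\ge C_1R$, provided $C_1$ and $d_0(t)$ are large enough. When $|S|<C_1R$, it is at most $1+Cp$, and $V(S)\le C$.

Now suppose $|x_{n-1}|>r_0$, and write $x=x_{n-1}$. As $n\to\infty$, both $|S|$ and $|v|$ tend to infinity, uniformly over such states. With conditional probability $1-o(1)$, we therefore have $u_n=-x/|x|+o(1)$.

In that case $\theta_{n-1}+(|x|+\ell/2)u_n$ lies within distance $\ell$ of $\theta^*$, so $|Y_n|\ge|x|+\ell/2$. It follows that $H(S_n)-H(S)\le-\ell/2+o(1)$. Since $1-t\le\ell\le R$ and $pR\le C\delta^2$, we obtain
$$\frac{\mathbb E'V(S_n)}{V(S)}\le\exp\Big(-\frac\ell{2R}\Big)+o(1)\le1-p .$$

In all cases, $\mathbb E'V(S_n)\le(1-p)V(S)+Cp$ for large $n$. Hence $\limsup_n\mathbb EV(S_n)\le C$. For each fixed $j$, this gives
$$\limsup_n\|S_n\|_{L^j}\le C_jR,\qquad \limsup_n\|v_n\|_{L^j}\le C_j\delta,\qquad P(|x_n|>r_0)\to0 .$$

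**Step 2: linearization.** In Steps 2 and 3, all bounds on moment norms are bounds on their upper limits as $n\to\infty$. By Step 1 and $|T_n|\le D$, the event $\{|x_{n-1}|>r_0\}$ contributes nothing to these limits.

Off that event, $|q-p|\le C\delta(1+|v|)p$. Inequality (11), Lemma 3.4(4) and Step 1 give
$$\mathbb E'T_n=b_*-pS+\varepsilon_n,\qquad \|\varepsilon_n\|_{L^4}\le C\delta pR,$$
$$\mathbb E'|T_n|^2=d\omega^2+\varepsilon_n',\qquad \|\varepsilon_n'\|_{L^2}\le C\delta pR^2 .$$
They also give
$$\|\langle e,T_n\rangle\|_{L^2}\le C\omega,\qquad \|\langle S,T_n\rangle\|_{L^2}\le C\omega R,\qquad \big\||T_n|^2\big\|_{L^2}\le CD\omega\sqrt d .$$

**Step 3: concentration of $|S_n|$.** Suppose $z_n=(1-\lambda)z_{n-1}+r_n+\Delta_n$, where $0<\lambda<1$ and the $\Delta_n$ are martingale differences. Unrolling the recursion gives, for upper limits,
$$\|z_n\|_{L^2}\le\frac{\|r_n\|_{L^2}}\lambda+\frac{\|\Delta_n\|_{L^2}}{\sqrt\lambda}.$$

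First take $z_n=\langle e,S_n\rangle-|b_*|/p$ and $\lambda=p$. Since $\omega/\sqrt p\le CR/\sqrt d$, we obtain $\|z_n\|_{L^2}\le C\delta R$.

Next take $z_n'=|S_n|^2-R^2$. The identity $2pR^2=2|b_*|^2/p+d\omega^2$ gives
$$\mathbb E'z_n'=(1-2p)z_{n-1}'+2|b_*|z_{n-1}+2\langle S,\varepsilon_n\rangle+\varepsilon_n' .$$
The last three terms have $L^2$ norm at most $C\delta pR^2$. The martingale difference has $L^2$ norm at most $C\omega R+CD\omega\sqrt d\le C\delta R^2\sqrt p$. Hence $\|z_n'\|_{L^2}\le C\delta R^2$, and
$$\limsup_n\mathbb E|S_n|^3\le\limsup_n\big\||S_n|^2\big\|_{L^2}^{3/2}\le(1+C\delta)R^3 .$$

Finally, $N_n/(n+m)^3\to\sigma^2a^2/3$, and
$$\frac{\sigma^2a^2R^3}3=\frac{\sigma^2}3\cdot\frac{3|b_*|^2}{\omega^2}\cdot\frac{\sqrt3\,d\omega^2}{4|b_*|}=K_*. \qquad ∎$$

### A.6. Proof of Theorem 3.7

Take expectations in Proposition 3.5 and sum over $k\le n$. The left side is at most $2D$. Multiply by $\sigma^2d/(\Lambda+C\delta)$, and use $\sigma^2d|b_*|/\Lambda=3K_*$ and $2/\Lambda<3$. This proves the inequality.

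The last assertion follows from Theorem 3.6(b), since that schedule has $B_k\sim3N_k\gamma_k$ and $N_{k-1}\sim N_k$. ∎

### A.7. Proof of Theorem 3.8

Let $w_B^*=-B^{-1/2}\sum_{i\le B}\nabla g(\theta^*,X_i)$. Each $w_B^*$ is atomless. As $B\to\infty$, it converges in law to a Gaussian vector $w_\infty^*$ with nonzero covariance. In particular,
$$\sup_BP(|w_B^*|\le s)\to0\quad\text{as }s\to0 .$$

For $1\le B\le\infty$, let $\mu_B$ be the law of $w_B^*/|w_B^*|$. These measures depend only on the given noise law. Let $E$ be the union of the zero sets of the fields $b_{\mu_B}$. By Lemma 3.1, $E$ is null.

Suppose $\theta^*\notin E$, and put $b_B=b_{\mu_B}(\theta^*)$. The map $(\theta,u)\mapsto\rho(\theta,u)u$ is bounded, and it is continuous for interior $\theta$. Thus $b_B\to b_\infty$, and $3\beta:=\inf_B|b_B|>0$.

Define $w_B(\theta)$ like $w_B^*$, with $\theta$ in place of $\theta^*$. Assumption 3.2 gives $\|w_B(\theta)-w_B^*\|_{L^2}\le L\sqrt B\,|\theta-\theta^*|$. By the uniform bound on $P(|w_B^*|\le s)$, the two directions are close in probability whenever $\sqrt B\,|\theta-\theta^*|$ is small. Hence the expected step satisfies
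$$\lim_{r\to0}\ \sup\big\{|h_B(\theta)-b_B|:\ B\ge1,\ \sqrt B\,|\theta-\theta^*|\le r\big\}=0. \tag{13}$$

A nondecreasing schedule has a limit $\bar B\le\infty$. Let $e=b_{\bar B}/|b_{\bar B}|$. For large $n$, we have $\langle e,b_{B_n}\rangle\ge2\beta$. By (13) and $|h_B|\le D$, there is $C_2$, depending only on the problem, such that for large $n$,
$$\langle e,\mathbb E[Y_n\mid\mathcal F_{n-1}]\rangle\ge\beta-C_2B_n|x_{n-1}|^2. \tag{14}$$

Suppose that $N_n^{2/3}\mathbb E|x_n|^2\le A'$ for all large $n$. By (1), $\gamma_n\le4\ell^{-1}\sqrt{A'}\,N_{n-1}^{-1/3}$, so $N_n=O(n^3)$. With $\phi_n=\mathbb E\langle e,x_n\rangle$, inequality (14) gives
$$\phi_n-\phi_{n-1}\ge\beta\gamma_n-\frac{4C_2A'^{\,3/2}}\ell\,\frac{B_n}{N_{n-1}}.$$
Lemma A.2 yields $A'\ge c_0:=(\beta\ell/(12C_2))^{2/3}$.

Finally, suppose the schedule is bounded. Since $\sum\gamma_n^2<\infty$, the martingale $\sum\gamma_n(Y_n-\mathbb E[Y_n\mid\mathcal F_{n-1}])$ converges almost surely. On the event $\{x_n\to0\}$, the right side of (14) eventually exceeds $\beta/2$. As $\sum\gamma_n=\infty$, this forces $\langle e,x_n\rangle\to\infty$ almost surely on that event, which is impossible. The event therefore has probability zero. ∎
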